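# Mixing predictors for online shortest paths with switching costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online multistage shortest path problem, edge costs change over time, and an algorithm maintains a path between two terminals. At each step it pays the current cost of its path, plus one for every edge it adds or removes. This is a metrical task system with exponentially many states, so general-purpose algorithms give only polynomial competitive ratios.

We obtain a polylogarithmic ratio by treating the possible midpoints of a path as predictors and mixing them recursively. On layered graphs with $n$ vertices, our randomized algorithm is $O(\log^3 n)$-competitive, and we prove a lower bound of $\Omega(\log^3 n/(\log\log n)^2)$. The algorithm extends to all directed acyclic graphs with ratio $O(\log^5 n)$. For simple paths in graphs with cycles, every algorithm has ratio $\Omega(n^{1/3})$.

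## 1 Introduction

Many optimization problems have to be solved repeatedly while their data change. When changing the solution has a cost, an algorithm must weigh the quality of each solution against its similarity to the previous one. Gupta, Talwar and Wieder [14] studied this setting under the name *multistage optimization* and gave polylogarithmic competitive ratios for matroid bases. Buchbinder, Chen and Naor [10] obtained a logarithmic ratio for a broad class of fractional covering problems and rounded their solution for set cover. Related guarantees are known for dynamic load balancing and matching [5].

Shortest paths are missing from this list. Their cut relaxation fits the framework of [10], but a fractional solution does not tell the algorithm which path to use. The offline complexity of multistage paths was studied in [12]. In online learning, algorithms compete with the best fixed path [18, 21], or with a sequence of paths that changes a limited number of times [15]. These guarantees charge the benchmark as much for a detour of two edges as for an entirely new route. One can also apply the $O(\log^2N)$-competitive algorithm for metrical task systems with $N$ states [9], but here $N$ is the number of paths.

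To our knowledge, it has remained open whether a single path can be maintained with a polylogarithmic competitive ratio, even in a layered graph. We show that the answer is yes for acyclic graphs and no for general graphs. For layered graphs we also determine the exponent of the logarithm.

Our starting point is the work of Antoniadis, Coester, Eliáš, Polak and Simon [1] on mixing predictions. They view $\ell$ algorithms as predictors and compete with the best *dynamic* combination of them. Building on Blum and Burch [6], they show that the loss is only a factor $1+\epsilon$ if the combination pays $O(\epsilon^{-1}D\log\ell)$ per switch, where $D$ is the diameter [1, Theorem 1.4 and Lemma 3.3].

Our problem comes without predictions, so we create them. Each possible midpoint of the path defines a predictor, which solves the two halves recursively. A loss close to one can be afforded at every level of the recursion. Switches at high levels are expensive, but after a random shift of the layers the optimum rarely needs them. As in [1], the lower bound that complements the algorithm comes from chasing small sets.

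### 1.1 Preliminaries

**Multistage shortest path.** We are given a graph with $n$ vertices and no parallel edges, terminals $s$ and $z$, and an initial $s$–$z$ path $P_0$. Paths are simple and are identified with their edge sets. At time $t=1,\dots,T$, a task $c_t\colon E\to[0,\infty]$ arrives, under which some $s$–$z$ path has finite cost. The algorithm then chooses an $s$–$z$ path $P_t$. It pays *service cost* $c_t(P_t)=\sum_{e\in P_t}c_t(e)$ and *movement cost* $d(P_{t-1},P_t)=|P_{t-1}\,\triangle\,P_t|$.

**Competitive ratio.** An algorithm is $\rho$-competitive if its expected cost on every fixed task sequence is at most $\rho\cdot\mathrm{OPT}+c$. Here $\mathrm{OPT}$ is the cost of the best sequence of paths, and $c$ does not depend on the tasks.

**Layered graphs.** A directed graph is *layered*, with length $L$ and width $W$, if its vertices form layers $V_0=\{s\},V_1,\dots,V_L=\{z\}$ of size at most $W$ and each edge leads from one layer to the next. Paths of length two already form a uniform metric on $n-2$ points, so deterministic algorithms have ratio $\Omega(n)$ [7].

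### 1.2 Our results

Our main result treats the two parts of the benchmark's cost separately.

**Theorem 1.1.** *Consider a layered graph of length $L$ and width $W$. Let $h=\lceil\log_2L\rceil+1$ and $\epsilon\in(0,1]$. There is a randomized online algorithm whose expected cost is at most*
$$(1+\epsilon)\,S+O\!\left(\frac{h^2}{\epsilon}\log\frac{Wh}{\epsilon}\right)(M+L)$$
*for every offline solution with service cost $S$ and movement cost $M$. In particular, there is an $O(\log^3n)$-competitive algorithm.*

The algorithm uses polynomially many operations on real numbers per task. The next theorem shows that the exponent three is optimal, whatever the running time.

**Theorem 1.2.** *There are layered graphs with $n$ vertices on which every randomized online algorithm has competitive ratio $\Omega(\log^3n/(\log\log n)^2)$.*

In a general acyclic graph, a small change to a path can shift the positions of all its later vertices. We handle this at the price of two more logarithmic factors.

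**Theorem 1.3.** *On every directed acyclic graph there is an $O(\log^5n)$-competitive randomized algorithm.*

Cycles rule out any such guarantee.

**Theorem 1.4.** *There are undirected graphs, and also directed graphs, with $n$ vertices on which every randomized online algorithm has competitive ratio $\Omega(n^{1/3})$.*

We do not close the gap of $(\log\log n)^2$ for layered graphs, and for general acyclic graphs we only place the exponent between three and five. All results concern unit switching costs.

### 1.3 Organization

Section 2 presents the mixing step, and Section 3 applies it recursively to layered graphs. Section 4 proves the corresponding lower bound. Sections 5 and 6 treat general acyclic graphs and graphs with cycles.

## 2 Mixing predictors

We need a version of the guarantee of [1] that holds step by step, since the optimum may enter a subproblem at any time. We obtain it from multiplicative weights with a lower bound on each weight, an update due to Herbster and Warmuth [16].

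The procedure $\mathrm{Mix}$ has $\ell$ predictors and parameters $\theta>0$ and $\beta\in(0,1)$. Put $\delta=\beta/\ell$ and $\gamma=1/(1-\beta)$. It maintains a probability vector $q_t$ with all entries at least $\delta$, starting from the uniform vector. Given losses $f_t\in[0,\infty]^\ell$, it sets
$$q_t(i)=\max\left\{\delta,\;q_{t-1}(i)\,e^{(\lambda_t-f_t(i))/\theta}\right\},$$
where $\lambda_t\ge0$ is the smallest number for which these entries sum to one.

If some loss is finite, such a number exists: the sum is continuous in $\lambda_t$, is at most one at zero, and is unbounded. If all losses are infinite, we set $\lambda_t=\infty$ and $q_t=q_{t-1}$. We call $\lambda_t$ the *estimate* at time $t$.

The procedure follows predictor $i$ with probability $p_t(i)=\gamma(q_t(i)-\delta)$. It couples consecutive choices optimally, so it switches with probability $\sum_i(p_t(i)-p_{t-1}(i))_+$. We use the convention $0\cdot\infty=0$.

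**Lemma 2.1.** *Whenever $\lambda_t<\infty$, the following hold.*

*(a) $\sum_ip_t(i)f_t(i)\le\gamma\lambda_t$.*

*(b) The probability of switching at time $t$ is at most $\gamma\lambda_t/\theta$.*

*(c) For every $i$, we have $\lambda_t\le f_t(i)+\theta\ln\bigl(q_t(i)/q_{t-1}(i)\bigr)$.*

*Proof.* Part (c) follows by taking logarithms in the update. It holds with equality on $U=\{i:q_t(i)>\delta\}$, which is the support of $p_t$. Using $\ln x\le x-1$, we get
$$\sum_{i\in U}q_t(i)f_t(i)\le\lambda_t+\theta\sum_{i\in U}\bigl(q_{t-1}(i)-q_t(i)\bigr)=\lambda_t+\theta\sum_{i\notin U}\bigl(\delta-q_{t-1}(i)\bigr)\le\lambda_t .$$
Since $p_t\le\gamma q_t$, this proves (a).

If $q_t(i)>q_{t-1}(i)$, then $i\in U$, and hence $q_{t-1}(i)\ge q_t(i)e^{-\lambda_t/\theta}\ge q_t(i)(1-\lambda_t/\theta)$. The entries of $q$ therefore increase by at most $\lambda_t/\theta$ in total, which proves (b). ∎

## 3 Layered graphs

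The algorithm splits paths at their midpoints, as in Savitch's reachability algorithm [20]. Kumabe and Yoshida [19] used a randomized recursion of this kind for Lipschitz continuous shortest paths. Composing guarantees with factors close to one over a random hierarchy goes back to algorithms for task systems on trees [2, 3].

Choose $r\in\{0,\dots,2^{h-1}-1\}$ uniformly at random. Attach a path of $r$ edges before $s$ and a path of $2^h-L-r$ edges after $z$. The new edges always have cost zero. Number the layers of the padded graph from $0$ to $2^h$.

A *subproblem of level $j$* is a pair $\nu=(u,v)$ such that, for some integer $a$, the vertex $u$ is in layer $a2^j$, the vertex $v$ is in layer $(a+1)2^j$, and a $u$–$v$ path exists. The unique subproblem of level $h$ is the *root*. For each subproblem we run one algorithm $A^\nu$, which maintains a random $u$–$v$ path and reports an estimate $\lambda_t^\nu$.

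**Algorithm.** Set $\beta=\epsilon/(4h)$. On receiving $c_t$, process the subproblems in order of increasing level.

1. A subproblem $\nu$ of level zero is an edge. Its path is that edge, and $\lambda^\nu_t=c_t(\nu)$.
2. For $\nu=(u,v)$ of level $j\ge1$, run $\mathrm{Mix}$ with $\theta=2^j/\beta$. There is one predictor for each vertex $w$ of the middle layer that lies on a $u$–$v$ path. It proposes the concatenation of the paths of $A^{(u,w)}$ and $A^{(w,v)}$, and its loss is
$$f^\nu_t(w)=\lambda_t^{(u,w)}+\lambda_t^{(w,v)} .$$
The algorithm $A^\nu$ takes the path of the predictor followed by $\mathrm{Mix}$ and reports the estimate of $\mathrm{Mix}$.
3. Output the path of the root, without the padding.

Different copies of $\mathrm{Mix}$ use independent randomness. Given $r$, all losses, estimates and probability vectors are deterministic functions of the tasks.

All predictors that use a subproblem share the same copy of its algorithm. Thus there are $O(LW^2)$ copies of $\mathrm{Mix}$, each with at most $W$ predictors, and each normalization can be computed by sorting. Sharing also matters for the competitive ratio, because it keeps a local change of the optimum from affecting distant subproblems.

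We first show that the estimates bound the actual costs.

**Lemma 3.1.** *Fix $r$, and let $\nu$ have level $j$ and $\lambda_t^\nu<\infty$. At time $t$, the expected service cost of $A^\nu$ is at most $\gamma^j\lambda_t^\nu$, and its expected movement cost is at most $2\beta j\gamma^j\lambda^\nu_t$.*

*Proof.* We use induction on $j$, the case $j=0$ being immediate. The choices of $\mathrm{Mix}$ at $\nu$ are independent of the paths at lower levels. By induction and Lemma 2.1(a), the expected service cost is at most
$$\sum_wp_t^\nu(w)\,\gamma^{j-1}f_t^\nu(w)\le\gamma^j\lambda_t^\nu .$$

The probability of following $w$ at both times $t-1$ and $t$ is at most $p^\nu_t(w)$. In that event, $A^\nu$ pays the movement costs of the two halves. If it switches predictors, it pays at most $2^{j+1}$. By Lemma 2.1(a) and (b), its expected movement cost is at most
$$2\beta(j-1)\gamma^{j-1}\cdot\gamma\lambda^\nu_t+2^{j+1}\cdot\frac{\gamma\beta\lambda_t^\nu}{2^j}\le2\beta j\gamma^j\lambda_t^\nu .\qquad∎$$

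Next we compare the estimates at the root with an offline solution.

**Lemma 3.2.** *Let $P^*_1,\dots,P_T^*$ have finite service cost $S$ and movement cost $M$. With $\Lambda=\beta^{-1}\ln(W/\beta)$,*
$$\mathbb E_r\sum_t\lambda_t^{\mathrm{root}}\le S+h\Lambda\,(3M+4L).$$

*Proof.* Let $\mathcal I$ consist of the dyadic intervals $[a2^j,(a+1)2^j]\subseteq[0,2^h]$ with $j\ge1$, and write $|I|$ for the length of $I$. Given a padded path $P$ and $I\in\mathcal I$, let $\nu(P,I)$ be the pair of vertices of $P$ at the ends of $I$. Let $w(P,I)$ be its vertex at the midpoint. Define
$$\Phi_t(P)=\sum_{I\in\mathcal I}\frac{|I|}{\beta}\,\ln\frac1{q_t^{\nu(P,I)}\bigl(w(P,I)\bigr)} .$$
The term for $I$ lies in $[0,|I|\Lambda]$. In particular, $0\le\Phi_t(P)\le h2^h\Lambda\le4hL\Lambda$.

Suppose that $c_t(P)<\infty$. By induction on the level, all subproblems $\nu(P,I)$ have finite estimates. Apply Lemma 2.1(c) to each of them, with predictor $w(P,I)$, and add the inequalities. The estimates at intermediate levels cancel, leaving
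$$\lambda_t^{\mathrm{root}}\le c_t(P)+\Phi_{t-1}(P)-\Phi_t(P).$$
Taking $P=P_t^*$ and summing over time gives
$$\sum_t\lambda_t^{\mathrm{root}}\le S+4hL\Lambda+\sum_{t=1}^{T-1}\bigl(\Phi_t(P^*_{t+1})-\Phi_t(P^*_t)\bigr).\tag{1}$$

An interval $I$ contributes to the last difference only if the two paths differ at an end or at the midpoint of $I$. They have different vertices in at most $d(P_t^*,P^*_{t+1})/2$ layers, since each such layer is entered by two different edges.

Fix such a layer. Let $i\in(0,2^h)$ be its number after padding, and let $2^v$ be the largest power of two dividing $i$. Then $i$ is the midpoint of one interval, of length $2^{v+1}$. It is also an end of two intervals of length $2^j$ for each $1\le j\le v$. These lengths sum to less than $6\cdot2^v$.

The random shift gives $\Pr[v\ge j]=2^{-j}$ for $0\le j\le h-1$, so $\mathbb E\,2^v\le h$. Hence
$$\mathbb E_r\bigl[\Phi_t(P^*_{t+1})-\Phi_t(P^*_t)\bigr]\le3h\Lambda\,d(P_t^*,P_{t+1}^*).$$
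Substituting into (1) proves the lemma. ∎

*Proof of Theorem 1.1.* We have $\gamma^h\le(1-\epsilon/4)^{-1}\le1+\epsilon/3$ and $2\beta h=\epsilon/2$. Moving from $P_0$ to the initial path of the root costs at most $2L$. By Lemma 3.1, the remaining expected cost is at most
$$(1+\epsilon/3)(1+\epsilon/2)\,\mathbb E_r\sum_t\lambda_t^{\mathrm{root}}\le(1+\epsilon)\,\mathbb E_r\sum_t\lambda_t^{\mathrm{root}} .$$
Now apply Lemma 3.2 with $\Lambda=(4h/\epsilon)\ln(4Wh/\epsilon)$. ∎

## 4 Hardness for layered graphs

We construct a hard instance of set chasing on a tree and then encode it by paths. The recursion follows Bubeck, Coester and Rabani [8], who let two branches advance at random and discard the leader. We use $2^k$ branches and repeat this step $k$ times. This gains a factor $k$ while increasing the request size only additively at each level.

### 4.1 Chasing sets on a tree

Fix an integer $k\ge2$ and consider the infinite rooted $2^k$-ary tree with unit edge lengths. A request is a finite set of nodes. The algorithm must move to one of them and pays the distance travelled. We count each node as its own descendant.

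**Definition 4.1.** A *$(D,V,w)$-instance* from a node $x$ is a finitely supported distribution over finite request sequences with the following properties.

1. Every request has at most $w$ nodes. Each is a descendant of a node in the previous request, or of $x$ in the case of the first request.
2. The last request is a single node at depth $D$ below $x$.
3. Every online algorithm starting at $x$ has expected cost at least $V$, even if it may *quit* at any time by paying $3V$.

Requesting one child of $x$ gives a $(1,1,1)$-instance.

**Lemma 4.2.** *Suppose there is a $(D,V,w)$-instance. Let $\rho=V/D$ and $\tau=2\lceil2\rho/k\rceil$. Then there is a $(D',V',w+2^k)$-instance with*
$$D'=\lceil2\rho\rceil(1+6k\tau)D\qquad\text{and}\qquad\frac{V'}{D'}\ge\rho\left(1+\frac1{5\sqrt\tau}\right).$$

*Proof.* Put $u=\lceil2\rho\rceil$, $g=6u$ and $m=kg\tau/2$. The subtrees of the children of $x$ are called *branches*. Initially all branches are live, and each live branch has a current node, its *tip*.

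A *round of size $a$* for a set $B$ of live branches processes them one after another. In each branch it runs $a$ independent copies of the given instance in succession. Each copy starts at the tip, and its last node becomes the new tip. The tips of all other live branches are added to every request.

The new instance has three stages.

1. Choose a tip at depth $uD$ below $x$ in each branch, and request all tips.
2. Run $m$ rounds of size one for all branches.
3. Repeat the following $k$ times.
   - Split the live branches into two equal halves.
   - Run $\tau$ rounds of size $g$, each for a half chosen by a fresh fair coin. Let $X$ count the rounds for the first half.
   - Discard the half chosen more often, breaking ties arbitrarily, and request the remaining tips.
   - Run $|X-\tau/2|$ rounds of size $g$ for all remaining branches.

In each repetition, every surviving branch takes part in exactly $\tau/2$ rounds. The sequence therefore ends with a single node at depth $(u+2m)D=D'$, and properties 1 and 2 hold. We prove property 3 for
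$$V'=2mV\left(1+\frac1{\sqrt{8\tau}}\right).$$

Changing branches during a round of size $a$ costs at least $4aV\ge(a+3)V$. Indeed, the cost is at least $2uD\ge4V$ in stage 2, and at least $2mD=kg\tau D\ge4gV$ in stage 3.

At the start of a round, the algorithm is at the tip of a live branch $b$. If it has already quit, let $b$ be the first live branch. Call the round *relevant* if $b$ takes part in it. In a relevant round, assign a charge to each copy of the given instance that is run in $b$:

- Suppose that, before the copy starts, the algorithm has neither quit nor left $b$ during this round. The charge is its movement in this copy before it first leaves $b$ or quits, plus $3V$ if it does either during the copy.
- Otherwise, the charge is $V$.

By property 3 for the given instance, each charge has conditional expectation at least $V$. Rounds for all live branches are always relevant. A round for a random half is relevant with probability $1/2$. Moreover,
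$$\mathbb E|X-\tau/2|=\frac\tau2\binom{\tau}{\tau/2}2^{-\tau}\ge\sqrt{\tau/8}.$$
The expected total charge is therefore at least
$$V\left(m+kg\bigl(\tau/2+\sqrt{\tau/8}\bigr)\right)=V'.$$

It remains to check that the algorithm pays for all charges. In a round of size $a$, the charges exceed the counted movement within $b$ only if the algorithm leaves $b$ or quits, or has quit earlier. The excess is then at most $(a+3)V$. If the algorithm leaves for another branch, that move pays for the excess.

The sizes of all rounds sum to at most $m+kg\cdot3\tau/2=4m$. So the total excess caused by quitting is at most $3V+4mV\le3V'$, which is covered by the quitting price. This proves property 3.

Finally, since $\tau\ge2$,
$$\frac{V'}{D'}=\rho\cdot\frac{1+1/\sqrt{8\tau}}{1+1/(6k\tau)}\ge\rho\left(1+\frac1{5\sqrt\tau}\right).\qquad∎$$

**Lemma 4.3.** *For all large $k$, there is a $(D,V,w)$-instance with $D,w\le2^{O(k)}$ and $V/D\ge k^3/\log^2k$.*

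*Proof.* Starting from $(1,1,1)$, apply Lemma 4.2 until $\rho\ge R:=k^3/\log^2k$. While $\rho\le k$, we have $\tau\le4$, so each step multiplies $\rho$ by at least $1.1$. Afterwards $\tau\le6\rho/k$, so each step adds at least $\sqrt{\rho k}/13$. Doubling $\rho$ then takes $O(\sqrt{\rho/k})$ steps.

The total number of steps is thus $O(\log k+\sqrt{R/k})=O(k/\log k)$. Each step multiplies $D$ by $k^{O(1)}$ and adds $2^k$ to $w$. ∎

### 4.2 Encoding the tree by paths

The tree is too large to be copied into our graph. However, only a small part of it is needed at any time, so vertices can be reused.

*Proof of Theorem 1.2.* Take the instance of Lemma 4.3, started at the root and preceded by a request for the root. Build a layered graph of length $D+1$ with all edges between consecutive layers. Each inner layer has one *idle* vertex and $2w$ other vertices. The graph has $2^{O(k)}$ vertices.

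Let $R_t$ be the request at time $t$, and let $T_t$ consist of its nodes and their ancestors. The set $T_t$ has at most $w$ nodes at each depth. Map the root to $s$, and map the nodes of $T_t$ at depth $i\ge1$ to non-idle vertices of layer $i$. Nodes that also belong to $T_{t-1}$ keep their images. New nodes receive distinct vertices not used by $T_{t-1}$. This can be done online, and the map is injective on $T_{t-1}\cup T_t$.

For $x\in R_t$, let $\pi_t(x)$ follow the image of the tree path to $x$ and then continue through idle vertices to $z$. Task $t$ gives cost zero to the edges of these paths and cost $\infty$ to all other edges.

The paths $\pi_t(x)$ are the only $s$–$z$ paths of finite cost. Indeed, each image of a non-root node has only one allowed incoming edge, and a path can leave the tree only at a requested node. Once at an idle vertex, it can continue only through idle vertices to $z$.

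Consider $x\in R_{t-1}$ and $y\in R_t$, with depths $i_x,i_y$ and with lowest common ancestor at depth $i_0$. Their paths have different vertices in all layers from $i_0+1$ to $\max\{i_x,i_y\}$. Hence
$$d\bigl(\pi_{t-1}(x),\pi_t(y)\bigr)\ge2\bigl(\max\{i_x,i_y\}-i_0\bigr)\ge i_x+i_y-2i_0 .$$
The right side is the tree distance. Every online algorithm therefore has expected cost at least $V$.

By property 1, an offline solution can serve all requests while only moving down the tree. Descending by $a\ge1$ levels costs at most $2(a+1)\le4a$ in the graph. Including the move to the path for the root, this solution pays at most $4D+2(D+1)\le8D$.

Repeating the instance independently makes any additive constant negligible. By Yao's principle, the competitive ratio is at least $V/(8D)$. Choosing $k=\Theta(\log n)$ and padding with unused vertices proves the theorem. ∎

## 5 General acyclic graphs

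We make an acyclic graph layered by allowing paths to wait at their vertices. The optimum must then distribute its vertices over the layers so that small changes remain cheap. This is the task of a packed-memory array, which we use only in the analysis.

**Proposition 5.1** (Itai, Konheim and Rodeh [17]; Bender, Demaine and Farach-Colton [4]). *There is an integer constant $c$ with the following property. Consider $U$ insertions and deletions on an initially empty ordered set that never has more than $n$ elements. The set can be kept in order in an array of $cn$ cells, with fewer than $c$ empty cells before its first element and between consecutive elements, using $O(U\log^2n)$ cell changes in total.*

*Proof of Theorem 1.3.* Given the acyclic graph $G$, build a layered graph $G'$ whose $cn$ inner layers are copies of the vertex set of $G$. Join a copy of $u$ to the copy of $v$ in the next layer if $uv$ is an edge of $G$ or if $u=v$. An edge of the first kind inherits the cost of $uv$, and an edge of the second kind costs zero.

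Run the algorithm of Theorem 1.1 on $G'$ with $\epsilon=1$. Since $G$ is acyclic, each path in $G'$ projects to a simple path in $G$. Projection preserves service costs and does not increase distances.

It remains to lift an offline solution in $G$, with service cost $S$ and movement cost $M$. Store the vertices of its current path in topological order, as in Proposition 5.1. A vertex that belongs to only one of two paths has an incoming edge in their symmetric difference. So the number of updates is at most $M+n$.

In layer $i$, let the lifted path visit the last vertex stored in cells $1,\dots,i$, or $s$ if there is none. This defines a path in $G'$ with the same service cost. For $i\ge c$, its vertex in layer $i$ is determined by cells $i-c+1,\dots,i$: if they are all empty, it is $z$. Each changed cell therefore affects at most $c$ layers.

The lifted solution has movement cost $O((M+n)\log^2n)$. By Theorem 1.1, our expected cost is at most $2S+O((M+n)\log^5n)$. ∎

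## 6 Hardness for graphs with cycles

In a graph with cycles, requiring a path to be simple imposes constraints between distant parts of it. We express these constraints with the two-track variable gadget familiar from hardness proofs for disjoint paths [11]. They will force the algorithm to maintain a word of an error-correcting code.

**Proposition 6.1** (Gallager [13]). *There are constants $\alpha\in(0,1)$ and $b\in\mathbb N$ such that, for every large multiple $k$ of $b$, there is a binary linear code of length $k$ with dimension and minimum distance at least $\alpha k$. It is defined by at most $k$ parity checks, each involving at most $b$ coordinates.*

*Proof of Theorem 1.4.* Put $B=k^2$. Take $k+1$ disjoint paths $S_0,\dots,S_k$ of $B$ edges each, called *spacers*. The first begins at $s$, and the last ends at a vertex $m$. For $i=1,\dots,k$, join the end of $S_{i-1}$ to the start of $S_i$ by two internally disjoint *tracks* $T_i^0,T_i^1$ of $B$ edges each. An $s$–$m$ path in this chain encodes a word $y\in\{0,1\}^k$ by its choice of tracks.

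Choose an interior vertex $v_i^a$ of each track $T_i^a$. Add a vertex $z$, the edge $mz$, and all edges $mv_i^a$ and $v_i^az$. The resulting undirected graph has $\Theta(k^3)$ vertices.

Every task gives cost zero to the spacers, the tracks and certain *allowed* additional edges. All other edges cost $\infty$. There are two kinds of tasks.

- The *neutral task* allows only $mz$.
- A *pattern* $C$ is a nonempty set of pairs $(i,a)$, with at most one pair for each $i$. Its task allows $mv_i^a$ and $v_i^az$ for all $(i,a)\in C$.

A word $y$ *avoids* $C$ if $y_i\ne a$ for some $(i,a)\in C$.

We claim that if a path serves $C$ at finite cost and contains all spacers, then it encodes a word that avoids $C$. Such a path uses exactly two additional edges, say $mv$ and $v'z$. For each $i$, consider the part of the chain from $s$ up to the first vertex of $S_i$. The path crosses the boundary of this part an odd number of times, once through $S_i$. So $v$ and $v'$ lie on the same side for every $i$. They therefore belong to the same pair of tracks, and hence $v=v'$. The path ends with $m,v,z$, and its initial part is an $s$–$m$ path in the chain that misses $v$. This proves the claim.

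Conversely, any word that avoids $C$ gives a path serving $C$ in this way.

A *sweep* of a list of patterns consists of the neutral task followed by the tasks of all patterns in the list. Suppose an algorithm pays less than $B$ during a sweep. Then all its paths in the sweep are at distance less than $B$ from the path serving the neutral task. A path contains either all edges of a spacer or none, so they all contain every spacer. By the claim they encode words, and by the distance bound these words are equal. This word avoids the entire list.

Take the code of Proposition 6.1. Its codewords are exactly the words that avoid a certain list of $O(k)$ patterns. Choose $r=\lceil\alpha k\rceil$ coordinates on which every assignment extends to a codeword. The input has $r$ phases. Phase $j$ fixes the $j$th chosen coordinate to a fresh random bit, by adding one pattern to the list. It then runs $k$ sweeps of the current list.

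In each phase, the algorithm either pays at least $kB$ or at some time holds a codeword consistent with all bits fixed so far. If it holds such a word in phase $j$, the next bit excludes that word with probability $1/2$. Reaching a different codeword costs at least $\alpha kB$. Every two consecutive phases therefore cost at least $\alpha kB/2$ in expectation, for a total of $\Omega(k^2B)=\Omega(k^4)$.

An offline solution moves at the beginning to a codeword consistent with all $r$ bits, at cost $O(kB)$. It then changes $O(1)$ edges for each of the $O(k^3)$ tasks, so its total cost is $O(k^3)$. Independent repetition and Yao's principle give a ratio of $\Omega(k)=\Omega(n^{1/3})$.

For the directed case, orient the chain from $s$ to $m$, and orient the additional edges away from $m$ and towards $z$. This only restricts the algorithm, and the offline solution remains feasible. ∎
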